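# Critical orders for the transfer of delay margins from integer-order to fractional-order systems

Claude

*Autonomous unpublished manuscript*

**Abstract:**
This paper determines what the delay margin of $\dot x=Ax+Bx(t-d(t))$ guarantees for the Caputo system of order $0<\alpha<1$ with the same matrices. Fix the dimension, a bound on $\|A\|+\|B\|$, and an interval of delays on which the integer-order system is stable, and let $\sigma$ be the decay rate of $A+B$. If the integer-order system tolerates time-varying delays with a given positive rate bound, then the fractional-order system tolerates all continuous delays up to a constant times $\sigma^{\max(0,2-1/\alpha)}$. If only constant delays are considered in both systems, the exponent is $\max(0,3-1/\alpha)$. Both exponents are optimal, from dimensions four and six respectively. In these dimensions and above, a margin independent of $\sigma$ is therefore inherited exactly when $\alpha\le 1/2$ in the first case and $\alpha\le1/3$ in the second. For constant delays and $B$ of rank one, an explicit margin is inherited at every order. The results extend to interval plants under fixed-order dynamic output feedback.

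## 1. Introduction

Integer-order time-delay systems have a large collection of stability tests, and it is attractive to reuse them for fractional-order models. Without delay this is legitimate. A Hurwitz matrix gives a stable system at every order $0<\alpha<1$ [2], and nonlinear extensions are given in [3]. In [4], stability is transferred through Lyapunov–Krasovskii functionals consisting of a convex function and a single integral. For positive systems, stability is independent of both the order and the delay [5].

For delay-dependent stability the situation is different. In [1], the integer-order LMI of [6] is applied to fractional-order interval systems with time-varying delay, with the same delay bound for every $\alpha$. Example 1 below shows that this step is not valid. It is also known that a scalar delay equation can lose stability when its order is lowered [7]. Delay-dependent LMIs have been derived directly for fractional-order systems, for instance in [8, 9]. They are sufficient conditions on a given system and do not compare the true margins at two orders.

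The idea of [1] thus leaves a question that does not depend on any LMI. *If the integer-order system is known, by whatever method, to be stable for delays up to $\tau$, how much delay must the fractional-order system tolerate?* Rescaling time suggests a multiple of $\tau^{1/\alpha}$. We show that, once $\tau$ is capped by $1/(\|A\|+\|B\|)$, this is correct up to a critical order and false beyond it.

The contributions are the following, where $\theta=\min\{\tau,1/(\|A\|+\|B\|)\}$.

- Integer-order stability under time-varying delays with a rate bound $\mu>0$ gives the fractional-order margin $c\,\theta^{1/\alpha}(\theta\sigma)^{(2-1/\alpha)_+}$, with no rate bound. The constant depends on the dimension, $\alpha$ and $\mu$, and is not computed.
- Integer-order stability under constant delays gives the constant-delay margin $c\,\theta^{1/\alpha}(\theta\sigma)^{(3-1/\alpha)_+}$, with $c$ depending on the dimension and $\alpha$. Explicit margins, free of the dimension and of $\sigma$, are obtained when $\alpha\le1/3$ or $\operatorname{rank}B=1$.
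- Families with $\operatorname{rank}B=2$, of dimensions four and six, show that neither exponent can be lowered.

We are not aware of an earlier comparison of this kind, or of an earlier identification of these critical orders.

Section 2 states the problem and the tools. Section 3 proves the transfer theorems and their sharpness, and applies them to robust stabilization. Section 4 gives examples and Section 5 concludes.

**Notations**: $\|\cdot\|$ is the Euclidean or spectral norm, $\operatorname{spr}$ is the spectral radius, $j^2=-1$, and $a_+=\max(a,0)$. Powers are principal branches, a hat denotes the Laplace transform, and $*$ is convolution. The constant $C$ may change from line to line.

## 2. Preliminaries and problem formulation

For $A,B\in\mathbb R^{n\times n}$ and $0<\alpha\le1$, consider

$$\Sigma_\alpha:\qquad D^\alpha x(t)=Ax(t)+Bx(t-d(t)),\quad t>0, \tag{1}$$

with a bounded continuous delay $d\ge0$ and a continuous initial function $\phi$. Here $D^\alpha$ is the Caputo derivative and $D^1=d/dt$. The system is *asymptotically stable* if there is a constant $C$ such that every solution satisfies $\sup\|x\|\le C\sup\|\phi\|$ and tends to zero. Let $\mathcal D(\tau,\mu)$ be the set of $C^1$ delays with

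$$0\le d(t)\le\tau,\qquad \dot d(t)\le\mu .$$

Put $A_0=A+B$ and $m=\operatorname{rank}B$, and assume $m\ge1$. Let $-\sigma$ be the largest real part of an eigenvalue of $A_0$, and let $\theta$ be any number with

$$0<\theta\le\tau,\qquad \theta(\|A\|+\|B\|)\le1. \tag{2}$$

Our hypotheses always include stability of $\Sigma_1$ for $d\equiv0$, so $0<\theta\sigma\le1$.

If $x$ solves (1) and $\gamma>0$, then $x(\gamma^{1/\alpha}t)$ solves (1) with the data

$$\gamma A,\qquad \gamma B,\qquad \gamma^{-1/\alpha}d(\gamma^{1/\alpha}t). \tag{3}$$

This scaling preserves the rate bound $\mu$. Define, for $t>0$,

$$k(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\quad E(t)=E_\alpha(A_0t^\alpha),\quad \Phi(t)=t^{\alpha-1}E_{\alpha,\alpha}(A_0t^\alpha),\quad \Psi=k*\Phi,$$

where $E_\alpha$ and $E_{\alpha,\alpha}$ are Mittag-Leffler functions. Extend all four by zero to $t<0$. Then $\hat\Phi=(s^\alpha I-A_0)^{-1}$ and $\Phi=kI+A_0\Psi$.

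**Lemma 1** [2, 10]: If $A_0$ is Hurwitz, then $E(t)\to0$ and $\Phi\in L^1$. The solution of (1) satisfies

$$x=E\phi(0)+\Phi*v,\qquad v(t)=B\big(x(t-d(t))-x(t)\big). \tag{4}$$

The next criterion is standard, and we include a short proof.

**Lemma 2**: Let $A_0$ be Hurwitz, let $d$ be constant, and put $\Delta(s)=s^\alpha I-A-Be^{-sd}$. Then $\Sigma_\alpha$ is asymptotically stable if and only if $\det\Delta$ has no zero in $\operatorname{Re}s\ge0$. If there is a zero with $\operatorname{Re}s>0$, some solution is unbounded.

**Proof**: By (4), $x=f+F*x$, where $F(t)=(\Phi(t-d)-\Phi(t))B$ is integrable, $\|f\|\le C\sup\|\phi\|$ and $f\to0$. Since $I-\hat F=\hat\Phi\Delta$, absence of zeros gives an integrable resolvent by the Paley–Wiener theorem [11, Ch. 2]. This proves sufficiency.

Conversely, let $\xi\Delta(s_0)=0$ with $\xi\ne0$ and $\operatorname{Re}s_0\ge0$. Then $s_0\neq0$, because $\Delta(0)=-A_0$. A bounded solution with $\phi\equiv x_0$ satisfies
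$$\xi\Delta(s)(s\hat x(s)-x_0)=\xi A_0x_0\qquad(\operatorname{Re}s>0).$$
Take $s=s_0+\epsilon$ and let $\epsilon\downarrow0$. We have $\xi\Delta(s)=O(\epsilon)$. Also $\epsilon\hat x(s)\to0$ if $\operatorname{Re}s_0>0$ or if $x\to0$. In either case $\xi A_0x_0=0$, which cannot hold for all $x_0$. ∎

**Lemma 3** [12, 13]: Let $\mathcal U$ be a bounded set of real $n\times n$ matrices whose finite products all have spectral radius at most one. Then there is a norm $|\cdot|$ on $\mathbb R^n$ whose induced norm satisfies $|U|\le2$ for all $U\in\mathcal U$.

**Lemma 4** (Harnack's inequality; [14]): Let $f$ be holomorphic with $\operatorname{Re}f>0$ on $\operatorname{Re}\lambda>0$. Then

$$\operatorname{Re}f(\lambda)\le\frac{5\operatorname{Re}f(2)}{2\operatorname{Re}\lambda}\qquad(|\lambda|\le1).$$

If $f$ is real on the positive axis, then also $|\arg f(\lambda)|\le|\arg\lambda|$.

## 3. Main results

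### 3.1. *Time-varying delay*

We first extract bounds on the matrices from integer-order stability alone. The use of Hilbert's basis theorem to control a series by its first terms is in the spirit of Bautin's method [15].

**Lemma 5**: For each $n$ and $0<\mu\le1$ there are $\varepsilon\in(0,1/2]$ and $K>0$ with the following property. Suppose $\|A\|+\|B\|\le\varepsilon$ and $\Sigma_1$ is asymptotically stable for every $d\in\mathcal D(1,\mu)$. Then, after a real change of coordinates,

$$\|B^iA_0\|\le K\quad(i\ge0),\qquad \|e^{A_0t}\|\le Ke^{-\sigma t/2}\quad(t\ge0). \tag{5}$$

**Proof**: *Step 1: a common norm.* For $1-\mu\le q\le1$, let $U_q$ solve
$$\dot U(t)=AU(t)+BU(qt),\qquad U(0)=I.$$
This is $\Sigma_1$ with the ramp delay $(1-q)t$. Let $\mathcal U$ consist of all $U_q(t)$ with $0\le t\le1$ and all $e^{A_0t}$ with $t\ge0$. It is a bounded set.

A product $W\ne I$ of elements of $\mathcal U$ is the map $x(0)\mapsto x(T)$ for a sawtooth delay $d$ on some interval $[0,T]$. Each tooth starts at zero and has slope in $[0,\mu]$ and height at most one. Set $d$ to zero on $[T-1/i,T]$, extend it periodically, and convolve it with a smooth probability density supported in $[0,1/i]$.

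The resulting periodic delay $d_i$ lies in $\mathcal D(1,\mu)$ and has $d_i(0)=0$, so $d_i(t)\le t$. Hence $x(lT)=W_i^lx(0)$ for a matrix $W_i$ and all integers $l\ge0$. Stability gives $\operatorname{spr}W_i<1$. Since $d_i\to d$ almost everywhere on $[0,T]$, Gronwall's inequality gives $W_i\to W$. Thus $\operatorname{spr}W\le1$, and Lemma 3 supplies a norm with $|U|\le2$ on $\mathcal U$.

*Step 2: reduction of long words.* By a *word* we mean a nonempty product of noncommuting letters $a,b$ whose rightmost letter is $a$. Let $[w]$ be its value at $a=A_0$, $b=B$.

Regard the $2n^2$ entries of $A_0$ and $B$ as indeterminates. By Hilbert's basis theorem, the module that the matrices $[w]$ generate over the polynomial ring is generated by the words of length at most some $L=L(n)$. So each word $w$ of length $L+1$ satisfies $[w]=\sum p_v[v]$, summed over the words $v$ of length at most $L$. Comparing homogeneous parts, we may take each polynomial $p_v$ homogeneous of positive degree. Given $\eta\in(0,1)$, we can therefore choose $\varepsilon$, depending only on $n$ and $\eta$, so that $\sum|p_v|\le\eta$ for all these $w$.

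Let $\mathcal M$ be the maximum of $|[v]|$ over the words of length at most $L$. Applying the reduction to the last $L+1$ letters, induction on the length gives

$$|[w]|\le\eta\mathcal M\quad\text{for every word longer than }L. \tag{6}$$

*Step 3: recovery of short words.* The matrix $U_q(t)$ is the value of the formal series

$$u_q(t)=1+\sum_{i\ge1}\frac{t^i}{i!}\big(a+(q^{i-1}-1)b\big)\cdots\big(a+(q-1)b\big)a ,$$

whose coefficients are absolutely summable. Work modulo monomials longer than $L$. Let $\mathcal S$ be the linear span of the finite products of the $u_q(t)$, for $(t,q)\in[0,1]\times[1-\mu,1]$. It is a finite-dimensional algebra.

The truncated series $u_q(t)$ is a polynomial in $(t,q)$, and $\mu>0$, so each of its coefficients lies in $\mathcal S$. The coefficient of $t^iq^{i(i-1)/2}$ is $b^{i-1}a/i!$. Every word is a product of words of the form $b^{i-1}a$, so $\mathcal S$ contains every word of length at most $L$.

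Each such word is therefore a finite linear combination of products of the $u_q(t)$, plus an absolutely summable series of words longer than $L$. These identities depend only on $n$ and $\mu$. Evaluating them and using Step 1 and (6), we obtain

$$\mathcal M\le C_1+C_2\eta\mathcal M,$$

with $C_1,C_2\ge1$ depending only on $n$ and $\mu$. Choose $\eta=1/(2C_2)$, which fixes $\varepsilon$. Then $|[w]|\le2C_1$ for all words, and in particular for $w=b^ia$.

*Step 4: coordinates.* By John's theorem [16], there are coordinates in which $\|X\|\le\sqrt n\,|X|$ for all matrices $X$. This gives the first bound in (5), as well as $\|e^{A_0t}\|\le2\sqrt n$.

The matrix $X=e^{A_0/\sigma}$ belongs to the compact set $\{\|X\|\le2\sqrt n,\ \operatorname{spr}X\le e^{-1}\}$. On this set the resolvents are uniformly bounded on the circle $|z|=e^{-1/2}$. Cauchy's formula gives $\|X^i\|\le C(n)e^{-i/2}$, and the second bound follows. ∎

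The critical order $1/2$ comes from the next estimate. Its endpoint case uses the bounded variation of rational functions, as in the proof of the Kreiss matrix theorem [17].

**Lemma 6**: Let $0<\alpha<1$ and $\|e^{A_0t}\|\le Ke^{-\sigma t/2}$ for $t\ge0$. There is $C=C(n,\alpha,K)$ such that, for all $d\ge0$,

$$\int_{\mathbb R}\|\Psi(t-d)-\Psi(t)\|\,dt\le\begin{cases}Cd^{2\alpha},&\alpha\le1/2,\\ Cd\,\sigma^{1/\alpha-2},&\alpha>1/2.\end{cases} \tag{7}$$

**Proof**: Fix $\nu\in(\pi/2,\pi)$ with $\alpha\nu<\pi/2$, and let $\mathcal C$ consist of the two rays $\arg s=\pm\nu$. For $|\arg s|\le\nu$ we have $\|(s^\alpha I-A_0)^{-1}\|\le C/(|s|^\alpha+\sigma)$. Laplace inversion gives

$$\Psi(t)=\frac1{2\pi j}\int_{\mathcal C}e^{st}s^{-\alpha}(s^\alpha I-A_0)^{-1}ds\qquad(t>0).$$

For $s\in\mathcal C$, the function $e^{st}\mathbf 1_{t>0}$ differs from its translate by $d$ by at most $C\min(d,1/|s|)$ in $L^1$. The left side of (7) is thus at most

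$$C\int_0^\infty\frac{\min(d,1/r)}{r^\alpha(r^\alpha+\sigma)}\,dr .$$

For $\alpha<1/2$, drop $\sigma$. For $\alpha>1/2$, bound the minimum by $d$ and substitute $r=\sigma^{1/\alpha}u$. This proves (7) in both cases.

For $\alpha=1/2$ we have $\Psi(0+)=I$, so it suffices to bound $\int_0^\infty\|\dot\Psi\|\,dt$. Put $G(s)=\sqrt s(\sqrt sI-A_0)^{-1}$, so that $\|G\|\le C$ on $\mathcal C$. On each ray, the real and imaginary parts of the entries of $G$ are rational functions of $|s|^{1/2}$ of degree at most $2n$. Each is constant or takes every value at most $2n$ times. Hence $\int_{\mathcal C}\|G'\|\,|ds|\le C$.

Differentiate the formula for $\Psi$ and integrate by parts to get

$$\dot\Psi(t)=-\frac1{2\pi jt}\int_{\mathcal C}\Big(e^{st}-\frac1{1+st}\Big)G'(s)\,ds .$$

The inserted term integrates to zero by Cauchy's theorem in $|\arg s|\le\nu$, since $G'=O(|s|^{-1/2})$ at zero and $G'=O(|s|^{-3/2})$ at infinity. Finally, $\int_0^\infty|e^{st}-(1+st)^{-1}|\,dt/t$ is finite and independent of $s\in\mathcal C$. Fubini's theorem gives the required bound. ∎

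**Theorem 1**: For each $n$, $0<\alpha<1$ and $\mu>0$ there is $c=c(n,\alpha,\mu)>0$ with the following property. If $\Sigma_1$ is asymptotically stable for every $d\in\mathcal D(\tau,\mu)$ and $\theta$ satisfies (2), then $\Sigma_\alpha$ is asymptotically stable for every continuous delay with

$$0\le d(t)\le c\,\theta^{1/\alpha}(\theta\sigma)^{(2-1/\alpha)_+}. \tag{8}$$

**Proof**: We may assume $\mu\le1$. Apply (3) with $\gamma=\varepsilon\theta$, and use the coordinates of Lemma 5. Now (5) holds, $\sigma\le1$ and $\operatorname{spr}B<1$. It suffices to prove stability for delays bounded by $h=c\,\sigma^{(2-1/\alpha)_+}$.

The norm $N(y)=\sup_{i\ge0}\|B^iy\|$ satisfies

$$\|y\|\le N(y),\qquad N(By)\le N(y),\qquad N(BA_0y)\le K\|y\|.$$

Insert (4) into the definition of $v$ and use $\Phi=kI+A_0\Psi$. For $t\ge h$ this gives

$$N(v(t))\le f(t)+\int_0^t g_{d(t)}(r)\,N(v(t-r))\,dr, \tag{9}$$

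where $f(t)=N\big(B(E(t-d(t))-E(t))\phi(0)\big)\to0$ and

$$g_d(r)=|k(r-d)-k(r)|+K\|\Psi(r-d)-\Psi(r)\| .$$

The first term of $g_d$ has integral $2d^\alpha/\Gamma(1+\alpha)$. By Lemma 6, we can choose $c=c(n,\alpha,\mu)$ so that $\|g_d\|_{L^1}\le1/2$ for all $d\le h$.

On $[0,h]$, $N(v)$ is bounded by a multiple of $\sup\|\phi\|$. By (9), the same is true on $[0,\infty)$. Moreover $\|g_d-g_{d'}\|_{L^1}\le\|g_{|d-d'|}\|_{L^1}$, so the family $\{g_d:0\le d\le h\}$ is compact in $L^1$ and has uniformly small tails. Then (9) gives $\limsup N(v)\le\frac12\limsup N(v)$, so $v\to0$. Lemma 1 completes the proof. ∎

### 3.2. *Constant delay*

Write $B=B_1B_2$ with real factors of inner dimension $m$, and put

$$H(\lambda)=B_2(\lambda I-A_0)^{-1}B_1,\qquad M(\lambda)=(2+\lambda)I+2\lambda H(\lambda).$$

Then

$$\det(\lambda I-A-zB)=\det(\lambda I-A_0)\,\det\big(I+(1-z)H(\lambda)\big). \tag{10}$$

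**Lemma 7**: Let $\|A\|+\|B\|\le1$, and let $\Sigma_1$ be asymptotically stable for all constant $d\in[0,1]$. For $\operatorname{Re}\lambda>0$, the matrix $M(\lambda)$ has no eigenvalue in $(-\infty,0]$. If also $|\lambda|\le1$, then

$$\operatorname{spr}H(\lambda)\le\frac{127m^2}{(\operatorname{Re}\lambda)^3}. \tag{11}$$

**Proof**: We use the Rekasius substitution [18], $z_T(\lambda)=(1-\lambda T)/(1+\lambda T)$, with $0\le T\le1/2$. Since $|z_T|\le1$ on $\operatorname{Re}\lambda\ge0$, all zeros of $\det(\lambda I-A-z_T(\lambda)B)$ in that half-plane satisfy $|\lambda|\le1$.

None is on the imaginary axis, because $z_T(j\omega)=e^{-j\omega d}$ for some $d\in[0,1]$. There are none for $T=0$. By the argument principle there are none for any $T\le1/2$. By (10), $M(\lambda)+(T^{-1}-2)I$ is nonsingular for $0<T\le1/2$, which is the first claim.

Thus $S(\lambda)=M(\lambda)^{1/2}$ is holomorphic, and its eigenvalues have positive real parts. Since $\operatorname{spr}H(2)\le1$, the eigenvalues of $S(2)$ have modulus at most $\sqrt8$. Fix $\lambda$ with $|\lambda|\le1$, let $p+jy$ be an eigenvalue of $S(\lambda)$, and put $Q=5\sqrt2\,m/\operatorname{Re}\lambda$.

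Lemma 4 applied to $\operatorname{tr}S$ gives $p\le Q$. Suppose $|y|>2Q$. Then $|y|>2\sqrt8$, and Lemma 4 applied to $\operatorname{tr}(S-jyI)^{-1}$ gives

$$\frac1p\le\frac{5}{2\operatorname{Re}\lambda}\cdot\frac{4\sqrt8\,m}{y^2}=\frac{4Q}{y^2}.$$

This forces $y^2\le4Q^2$, a contradiction. Hence $\operatorname{spr}M(\lambda)\le5Q^2$. Therefore $2|\lambda|\operatorname{spr}H(\lambda)\le5Q^2+3\le253m^2/(\operatorname{Re}\lambda)^2$, and (11) follows. ∎

**Theorem 2**: Let $0<\alpha<1$, let $\Sigma_1$ be asymptotically stable for all constant $d\in[0,\tau]$, and let $\theta$ satisfy (2). Then $\Sigma_\alpha$ is asymptotically stable for all constant $d\in[0,h]$ in each of the following cases:

(a) $h=c\,\theta^{1/\alpha}(\theta\sigma)^{(3-1/\alpha)_+}$, where $c=c(n,\alpha)>0$;

(b) $\alpha\le1/3$ and $h=\theta^{1/\alpha}/(170m^2)$;

(c) $m=1$ and $h=0.48\,\theta^{1/\alpha}$.

**Proof**: By (3), assume $\theta=1$. By Lemma 2, we must exclude zeros $s$ of $\det\Delta$ with $\operatorname{Re}s\ge0$. At such a zero, $\lambda=s^\alpha$ is an eigenvalue of $A+Be^{-sd}$. So $0<|\lambda|\le1$ and $\operatorname{Re}\lambda\ge|\lambda|\cos(\alpha\pi/2)$. From (10) and $|1-e^{-sd}|\le d|s|$,

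$$1\le d\,|\lambda|^{1/\alpha}\operatorname{spr}H(\lambda). \tag{12}$$

(b) For $\alpha\le1/3$, (11) and (12) give $1\le127\cdot\frac43\,m^2d$. This is impossible for $d\le1/(170m^2)$.

(a) In view of (b), assume $\alpha>1/3$. We claim that $\operatorname{spr}H(\lambda)\le C(|\lambda|+\sigma)^{-3}$ with $C=C(n,\alpha)$. For $|\lambda|\ge\sigma/2$ this follows from (11).

For smaller $\lambda$, write $\det(\lambda I-A_0+\zeta B)=\sum_ip_i(\lambda)\zeta^i$. Each $p_i$ has degree at most $n$, and $p_i/p_0$ is the $i$-th elementary symmetric function of the eigenvalues of $H$. The roots of $p_0$ have modulus at least $\sigma$, so

$$2^{-n}\le|p_0(\lambda)/p_0(0)|\le(3/2)^n\qquad(|\lambda|\le\sigma/2).$$

By (11), $|p_i|\le C\sigma^{-3i}|p_0(0)|$ on the interval $[\sigma/4,\sigma/2]$. All norms on polynomials of degree at most $n$ in $\lambda/\sigma$ are equivalent, so this bound extends to the disc $|\lambda|\le\sigma/2$. There $|p_i/p_0|\le C\sigma^{-3i}$, and hence $\operatorname{spr}H\le C\sigma^{-3}$. This proves the claim. Now (12) gives $1\le Cd\,\sigma^{1/\alpha-3}$, which is impossible for $d\le h$ when $c$ is small.

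(c) There are no zeros for $d=0$, and all relevant zeros have $|s|\le1$. By the argument principle and conjugate symmetry, it suffices to exclude $s=j\omega$ with $0<\omega\le1$ and $0<d\le0.48$. At such a zero, (10) gives

$$M(\lambda)=2+j\lambda\cot(\omega d/2),\qquad \lambda=\omega^\alpha e^{j\alpha\pi/2}.$$

The scalar function $M^{1/2}$ has positive real part and is real on the positive axis. Lemma 4 gives $0<\arg M(\lambda)\le\alpha\pi$. Thus $\operatorname{Im}(e^{-j\alpha\pi}M(\lambda))\le0$, that is,

$$\omega^\alpha\cot(\omega d/2)\le4\sin(\alpha\pi/2).$$

But $\tan(\omega d/2)\le\omega\tan(d/2)$, so the left side is at least $\cot0.24>4$. ∎

### 3.3. *Sharpness*

**Theorem 3**: The following families exist. In each of them $\operatorname{rank}B=2$, $\|A\|+\|B\|\le4$, and $\sigma>0$ tends to zero. The positive constants $\tau$ and $C$ depend only on $\alpha$.

(a) For $1/2<\alpha<1$, there is a family with $n=4$ such that $\Sigma_1$ is asymptotically stable for every continuous delay with values in $[0,\tau]$, while $\Sigma_\alpha$ has an unbounded solution for some constant delay $d\le C\sigma^{2-1/\alpha}$.

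(b) For $1/3<\alpha<1$, there is a family with $n=6$ such that $\Sigma_1$ is asymptotically stable for every constant delay in $[0,1/4]$, while $\Sigma_\alpha$ has an unbounded solution for some constant delay $d\le C\sigma^{3-1/\alpha}$.

**Proof**: We construct complex systems with $B$ of rank one. Separating real and imaginary parts doubles the dimension and the rank, preserves the norms, and adjoins the conjugate characteristic roots. For small $\rho>0$, put

$$\vartheta=\frac{(1-\alpha)\pi}6,\qquad\delta=\rho^2,\qquad s_\rho=\rho^{1/\alpha}e^{j\pi/3},\qquad\lambda_0=e^{j\alpha\pi/3}.$$

Thus $s_\rho^\alpha=\rho\lambda_0$. We will make $s_\rho$ a characteristic root of $\Sigma_\alpha$, so that Lemma 2 gives an unbounded solution.

(a) Let $\beta=je^{-j\vartheta}$ and $\tau=\frac13\sin\vartheta$, so $\operatorname{Re}\beta=3\tau$. Consider

$$D^\alpha x=y,\qquad D^\alpha y=-\delta x-\kappa y-\beta w,\qquad w(t)=x(t)-x(t-d(t)). \tag{13}$$

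*Integer order.* Assume

$$0<\delta<1,\qquad 2\operatorname{Re}\kappa>2\delta+3|\kappa|^2. \tag{14}$$

For $t\ge\tau$, write $w=d\,y+e$. Then $|e|\le d\,q$, where $q(t)=\int_{t-\tau}^t|\dot y|$. Using $|\dot y+\delta x|=|\kappa y+\beta w|$ in the second line, we find

$$\tfrac{d}{dt}\big(|y|^2+\delta|x|^2\big)\le-2\operatorname{Re}\kappa\,|y|^2-3\tau d|y|^2+\tfrac13q^2,$$

$$\tfrac d{dt}\,2\delta\operatorname{Re}(\bar xy)\le(2\delta+3|\kappa|^2)|y|^2+3\tau d|y|^2+3\tau^2q^2-|\dot y|^2-\delta^2|x|^2,$$

$$\tfrac d{dt}\,\tau\int_{-\tau}^0\int_{t+r}^t|\dot y(u)|^2du\,dr\le\tau^2|\dot y|^2-q^2 .$$

Let $V$ be the sum of the three differentiated quantities. Since $\delta<1$, it dominates a positive multiple of $|x|^2+|y|^2$. Since $\tau\le1/3$,

$$\dot V\le-(2\operatorname{Re}\kappa-2\delta-3|\kappa|^2)|y|^2-\delta^2|x|^2 .$$

Also $V(\tau)$ is bounded by a multiple of $\sup\|\phi\|^2$. So the solutions are bounded and square integrable, with bounded derivatives. They tend to zero by Barbalat's lemma, and $\Sigma_1$ is asymptotically stable.

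*Fractional order.* Take $\Lambda=3/\sin\vartheta$ and $d=\Lambda\rho^{2-1/\alpha}$. Define $\kappa$ by the characteristic equation at $s_\rho$:

$$\rho^2\lambda_0^2+\kappa\rho\lambda_0+\rho^2+\beta(1-e^{-s_\rho d})=0 .$$

As $s_\rho d=\Lambda\rho^2e^{j\pi/3}$, letting $\rho\to0$ gives

$$\kappa/\rho\to\kappa_0=-2\cos(\alpha\pi/3)-j\Lambda e^{j\vartheta},\qquad\operatorname{Re}\kappa_0\ge1 .$$

Hence (14) holds for small $\rho$. The eigenvalues of $A_0/\rho$ tend to the roots of $\lambda^2+\kappa_0\lambda+1$, which have negative real parts. So $\sigma/\rho$ has a positive limit, and $d\le C\sigma^{2-1/\alpha}$. Finally, $\|A_0\|\to1$ and $\|B\|=1$, which gives the norm bound.

(b) Write $P(\lambda)=(\lambda+r)(\lambda^2+r\lambda+\delta)=\lambda^3+c_2\lambda^2+c_1\lambda+c_0$, and consider

$$D^\alpha x_1=x_2,\quad D^\alpha x_2=x_3,\quad D^\alpha x_3=-c_0x_1-c_1x_2-c_2x_3-y(t)+y(t-d),$$

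where $y=x_1+x_2$. If $r\ne0$, then $s=0$ is not a characteristic root. With $\lambda=s^\alpha$, the characteristic equation is

$$(\lambda+r)\Big(\lambda+r+\frac\delta\lambda\Big)+(1+\lambda)\frac{1-e^{-sd}}\lambda=0. \tag{15}$$

*Integer order.* Assume

$$0<\delta\le\tfrac18,\qquad|r|\le\tfrac18,\qquad\operatorname{Re}r>2|r|^2, \tag{16}$$

and let $d\le1/4$. For $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge1$, the first term in (15) has modulus at least $\frac{21}{32}|\lambda|^2$ and the second at most $\frac12|\lambda|^2$. Both factors of the first term have positive real part when $\operatorname{Re}\lambda\ge0$, so there are no roots in that half-plane for $d=0$. By the argument principle, it remains to exclude $\lambda=j\omega$ with $0<|\omega|<1$ and $d>0$. Replacing $r$ by $\bar r$ if necessary, assume $\omega>0$.

The second term in (15) has argument $\psi=\arctan\omega-\omega d/2\in(0,\omega)$. The arguments of the two factors lie in $(-\pi/2,\pi/2)$, so at a root they must sum to $\psi-\pi$. Therefore $\arg(j\omega+r)<\omega-\pi/2$. This implies

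$$\omega+\operatorname{Im}r<0,\qquad\operatorname{Re}r<|\omega+\operatorname{Im}r|\tan\omega\le|r|\tan|r|\le2|r|^2,$$

contrary to (16). So $\Sigma_1$ is asymptotically stable.

*Fractional order.* Take $d=\Lambda\rho^{3-1/\alpha}$, and put $s=s_\rho$ and $r=\rho\tilde r$ in (15). After division by $\rho^2$, this is a monic quadratic equation in $\tilde r$, which tends as $\rho\to0$ to

$$(\tilde r+\lambda_0)(\tilde r+\lambda_0+\lambda_0^{-1})+\Lambda e^{2j\vartheta}=0 .$$

As $\Lambda\to\infty$, the limiting equation has a root $r_0=-j\sqrt\Lambda\,e^{j\vartheta}+O(1)$. Fix $\Lambda$ so large that $\operatorname{Re}r_0>0$. By continuity of roots, we can choose $r$ so that $s_\rho$ solves (15) and $r/\rho\to r_0$.

Then (16) holds for small $\rho$. The eigenvalues of $A_0/\rho$ tend to the roots of $(\lambda+r_0)(\lambda^2+r_0\lambda+1)$, so $\sigma/\rho$ has a positive limit, and $d\le C\sigma^{3-1/\alpha}$. Finally, $\|A_0\|\to1$ and $\|B\|=\sqrt2$, so $\|A\|+\|B\|\le4$ for small $\rho$. ∎

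**Remark 1**: Multiplying these families by a small constant meets any prescribed norm bound and any prescribed $\tau$. Decoupled stable states can be added to raise the dimension. Thus the exponents in Theorems 1 and 2(a) are optimal for all $n\ge4$ and $n\ge6$, respectively. Above the critical orders, no positive margin can be deduced from $n$, $\tau$, $\mu$ and a norm bound alone.

### 3.4. *Robust stabilization*

Consider, as in [1], the plant

$$D^\alpha x=A_px+B_pu(t-d(t)),\qquad y=C_px,\qquad u\in\mathbb R^l,$$

where $A_p$ and $B_p$ are constant matrices with entries in given compact intervals. The controller is

$$D^\alpha x_C=A_Cx_C+B_Cy,\qquad u=C_Cx_C+D_Cy .$$

The closed loop has the form (1), with

$$A=\begin{bmatrix}A_p&0\\B_CC_p&A_C\end{bmatrix},\qquad B=\begin{bmatrix}B_p\\0\end{bmatrix}\begin{bmatrix}D_CC_p&C_C\end{bmatrix}.$$

**Corollary 1**: Suppose that, at order one, the controller stabilizes every plant in the family for all $d\in\mathcal D(\tau,\mu)$, where $\mu>0$. Let $\theta$ satisfy (2) throughout the family, and let $\sigma$ be the smallest closed-loop delay-free decay rate. Then, at order $\alpha$, the same controller matrices stabilize every plant for all continuous delays satisfying (8), with $n$ the closed-loop dimension.

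If the hypothesis holds only for constant delays, the constant-delay bounds of Theorem 2 apply with $l$ in place of $m$. In particular, a single-input loop tolerates constant delays up to $0.48\,\theta^{1/\alpha}$, for every $0<\alpha<1$ and every controller order.

**Proof**: The smallest decay rate is positive by compactness, and $\operatorname{rank}B\le l$. Apply Theorem 1 or 2 to each plant. The case $B=0$ follows from Lemma 1. ∎

## 4. Numerical examples

### 4.1. Example 1 (an unchanged delay bound is not valid)

Let $A=0$, $B=-4$, $\tau=0.2$ and $\mu=0$. In the LMI (17) of [1], choose

$$P=\tfrac14,\quad Q=0,\quad Z=\tfrac15,\quad(N_1,N_2,N_3)=(-1,1,0),\quad(T_1,T_2,T_3)=(-\tfrac14,0,-\tfrac1{25}).$$

Its quadratic form in the variables $(x,u,y,\xi)$ becomes

$$-x^2-0.36u^2-0.04(y+4u)^2-(x-u+0.2\xi)^2,$$

so the LMI holds. For $\alpha=1/2$, however, the equation $\sqrt s+4e^{-sd}=0$ has the root $s=re^{j\psi}$ when

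$$r=16e^{-(2\pi-\psi)\cot\psi},\qquad d=\frac{\pi-\psi/2}{r\sin\psi}.$$

As $\psi$ ranges over $(0,\pi/2)$, $d$ takes every value above $3\pi/64\approx0.147$. So the system is unstable at $d=0.2$, contrary to Remark 1 and Theorem 1 of [1]. The functional used there has a double-integral term, which the transfer lemma quoted from [4] does not cover.

### 4.2. Example 2 (collapse above the critical order)

Take $\alpha=3/4$ in (13). Then $\tau\approx0.0435$, $\Lambda\approx22.98$ and $\kappa_0\approx1.586-22.79j$, and (14) holds for $\rho\le10^{-3}$. Each of these integer-order systems is stable for all continuous delays up to $\tau$. The fractional-order system is unstable at the constant delay $\Lambda\rho^{2/3}$. This is about $2.3\times10^{-3}$ for $\rho=10^{-6}$ and $2.3\times10^{-5}$ for $\rho=10^{-9}$.

### 4.3. Example 3 (the norm bound is needed)

Consider a first-order plant under PI control, with $n=2$, $m=1$ and characteristic equation $1+L(s^\alpha)e^{-sd}=0$, where

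$$L(\lambda)=\frac{(1-\epsilon^2)(\lambda+\epsilon)}{\lambda(1+\epsilon^4\lambda)},\qquad0<\epsilon<1 .$$

The integer-order loop is stable at $d=0$. We have $|L(j\omega)|<1$ for $\omega\ge1$, and $\arg L(j\omega)\in(-3\pi/4,0)$ for $0<\omega<1$. Hence it is stable for all constant $d\le\pi/4$.

Now fix $\alpha<1$ and let $\arg\lambda=\alpha\pi/2$. At $|\lambda|=\epsilon^{-1/2}$ and for small $\epsilon$,

$$|L(\lambda)|\ge\frac{(1-\epsilon^2)\big(1+\epsilon^{3/2}\cos(\alpha\pi/2)\big)}{1+\epsilon^{7/2}}>1 .$$

Since $L$ vanishes at infinity, the fractional-order loop has a gain crossover at some $\omega>\epsilon^{-1/(2\alpha)}$. By Lemma 2, it fails to be asymptotically stable at some delay $d\le2\pi\epsilon^{1/(2\alpha)}$. Therefore $\theta$ cannot be replaced by $\tau$ in Theorem 2(b) or (c), whatever the numerical constant.

## 5. Conclusion

For matrices of fixed dimension and bounded norm, an integer-order delay margin yields a fractional-order margin of size $\sigma^{(2-1/\alpha)_+}$ under time-varying delays and $\sigma^{(3-1/\alpha)_+}$ under constant delays. These exponents are optimal from dimensions four and six, so the critical orders are $1/2$ and $1/3$. Single-input loops with constant delay inherit an explicit margin at every order. The constants in Theorems 1 and 2(a) have not been computed, and the explicit constants are not claimed to be best. It remains open whether Theorem 1 holds with a dimension-free constant, and whether its factor involving $\sigma$ is needed for single-input loops when $\alpha>1/2$.

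## References

[1] P. Badri and M. Sojoodi, LMI-based robust stability and stabilization analysis of fractional-order interval systems with time-varying delay, arXiv preprint, 2019.

[2] D. Matignon, Stability results for fractional differential equations with applications to control processing, *Computational Engineering in Systems Applications*, 1996.

[3] J. A. Gallegos and M. A. Duarte-Mermoud, Converse theorems in Lyapunov's second method and applications for fractional order systems, *Turkish J. Math.* 43, 2019.

[4] V. Badri and M. S. Tavazoei, Stability analysis of fractional order time-delay systems: constructing new Lyapunov functions from those of integer order counterparts, *IET Control Theory Appl.*, 2019, doi:10.1049/iet-cta.2018.5325.

[5] J. Shen and J. Lam, Stability and performance analysis for positive fractional-order systems with time-varying delays, *IEEE Trans. Automat. Control* 61, 2016.

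[6] Y. He, M. Wu, J.-H. She and G.-P. Liu, Parameter-dependent Lyapunov functional for stability of time-delay systems with polytopic-type uncertainties, *IEEE Trans. Automat. Control* 49, 2004.

[7] S. Bhalekar and D. Gupta, Can a fractional order delay differential equation be chaotic whose integer-order counterpart is stable?, arXiv:2206.10894.

[8] L. Chen, R. Wu, Y. Cheng and Y. Chen, Delay-dependent and order-dependent stability and stabilization of fractional-order linear systems with time-varying delay, *IEEE Trans. Circuits Syst. II* 67, 2020.

[9] X.-C. Jin and J.-G. Lu, Delay-dependent criteria for robust stability and stabilization of fractional-order time-varying delay systems, *Eur. J. Control* 67, 2022.

[10] N. D. Cong, T. S. Doan, S. Siegmund and H. T. Tuan, Linearized asymptotic stability for fractional differential equations, *Electron. J. Qual. Theory Differ. Equ.*, 2016.

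[11] G. Gripenberg, S.-O. Londen and O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, 1990.

[12] M. A. Berger and Y. Wang, Bounded semigroups of matrices, *Linear Algebra Appl.* 166, 1992.

[13] G.-C. Rota and G. Strang, A note on the joint spectral radius, *Indag. Math.* 22, 1960.

[14] O. Brune, Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency, *J. Math. and Phys.* 10, 1931.

[15] N. N. Bautin, On the number of limit cycles which appear with the variation of coefficients from an equilibrium position of focus or center type, *Mat. Sbornik* 30, 1952.

[16] F. John, Extremum problems with inequalities as subsidiary conditions, *Courant Anniversary Volume*, 1948.

[17] M. N. Spijker, On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem, *BIT* 31, 1991.

[18] Z. V. Rekasius, A stability test for systems with delays, *Proc. Joint Automatic Control Conference*, 1980.
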